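# ON THE FREQUENCY OF TEACHING REQUIRED BY RECURSIVE KERNEL DISCRIMINANT FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction and Summary.

Watanabe [14], generalizing Wolverton and Wagner [15], estimated the optimal discriminant function (o.d.f.) of a two-category problem by a stochastic approximation with gains $a_n$ and bandwidths $h_n$. A teacher supplies the category of every pattern, and the rule is asymptotically optimal with probability one if $\sum a_n^2h_n^{-N}<\infty$. We ask how often the teacher is really needed. After a lesson of $m$ patterns, let him attend at time $n$ only with probability $p_n$. When he is absent, the machine's own decision enters the algorithm in place of his answer, as happens when the output of a classifier is mixed into its later training data.

We call the algorithm *stable* if a long lesson keeps the error probability close to the Bayes error for ever. We call it *eventually optimal* if, after every sufficiently long lesson, the error probability converges to the Bayes error.

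The kernel is assumed to be radial, Lipschitz and compactly supported. The sequences are monotone and regularly varying, in the range of the examples of [14], and $p_n/h_n$ has a limit. The pattern density is Lipschitz and the o.d.f. is continuous. Under these conditions, stated precisely in Section 2, exactly one of three cases occurs.

**(C1)** $p_n/h_n\to\infty$ and $\sum a_nh_np_n=\infty$. The algorithm is stable. It is eventually optimal if the set where the o.d.f. does not vanish has finitely many components.

**(C2)** $\sum a_nh_n(h_n+p_n)<\infty$. The algorithm is stable. For $N\ge2$ there is a problem with two components for which it is not eventually optimal.

**(C3)** $p_n=O(h_n)$ and $\sum a_nh_n^2=\infty$. For a pair of normal populations the algorithm has neither property. If $\lim p_n/h_n$ is below an explicit constant, the error probability for this pair tends to $1/2$.

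This gives necessary and sufficient conditions for stability in every dimension, and for eventual optimality when $N\geq 2$. In particular, the teacher can safely leave for good if and only if $\sum a_nh_n^2<\infty$. The example in (C2) has a cusp. We do not decide whether eventual optimality also fails in that case for smooth boundaries, or for $N=1$.

With a permanent teacher, consistency of recursive kernel rules was extended by Devroye and Wagner [3], and characterized for one such rule by Greblicki and Pawlak [5]. Learning from one's own decisions goes back to Scudder [11]. It has been analysed for linear rules in [4] and [8], and vanishing proportions of genuine data have been studied for Gaussian estimation [12] and for PAC learning [13]. These works do not treat the interplay of gain and bandwidth.

The closest work in method concerns the smoothing and thresholding scheme of Merriman, Bence and Osher [10], which approximates motion by mean curvature ([1], [7]). Laux and Lelmi [9] proved this for a batch scheme on a random sample, where area is weighted by the squared density. The curvature expansion in Section 5 comes from this literature, and strict barriers are a standard device (see [6]). Those limit theorems concern bounded intervals of flow time. Our question concerns the whole future of a recursion which has memory, a changing bandwidth and a teacher.

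Section 2 contains the definitions and three lemmas. Sections 3, 4 and 5 deal with (C1), (C2) and (C3) in turn. Section 6 collects the criteria and gives examples.

## § 2. The formulation of the problem and Preliminaries.

Let $(X_n,\Theta_n)$, $n\geq1$, be independent and identically distributed in $R^N\times\{A,B\}$, with prior probabilities $q_A,q_B$ and conditional densities $f(\cdot|A),f(\cdot|B)$. The pattern density and the o.d.f. are
$$f=q_Af(\cdot|A)+q_Bf(\cdot|B),\qquad D=q_Af(\cdot|A)-q_Bf(\cdot|B).$$
Put $\rho(A)=1$, $\rho(B)=-1$ and $\operatorname{sgn}0=1$. The rule which decides $A$ where $g\ge0$ has an error probability $P_g(e)$ satisfying
$$(2.1)\qquad P_g(e)-P_D(e)=\int_{\{\operatorname{sgn}g\ne\operatorname{sgn}D\}}|D(x)|\,dx .$$
The following assumption is always in force.

ASSUMPTION 1. $f$ is Lipschitz with constant $L$, and $D$ is continuous.

Then $M=\sup f<\infty$ and $f$ vanishes at infinity. Since $|D|\le f$, the function $D$ is uniformly continuous. We also assume the following throughout.

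(K) $K$ is a radial Lipschitz probability density on $R^N$, vanishing outside the unit ball, with $K(0)>0$.

(S1) $a_1=1$, $a_n$ is nonincreasing, $na_n$ is nondecreasing, and $1\ge h_n\downarrow0$. The sequences $a_n$ and $h_n$ are positive and regularly varying with indices $-\alpha$ and $-t$, where $0\le Nt<2\alpha-1$.

(S2) Either $p_n\equiv0$, or $1>p_1\ge p_2\ge\cdots>0$ and $p_n$ is regularly varying with index $-\sigma$. The ratio $p_n/h_n$ has a limit in $[0,\infty]$.

For powers of $n$, (S1) is the range (4.26) of [14]. It implies $\sum a_n^2h_n^{-N}<\infty$. Write $K_n(x)=h_n^{-N}K(x/h_n)$.

LEARNING ALGORITHM. Let $\xi_n\in\{0,1\}$ be independent of each other and of the training sequence, with $P[\xi_n=1]=p_n$. For $m\ge1$ put $D_0^m=0$ and
$$(2.2)\qquad D_n^m(x)=D_{n-1}^m(x)+a_n\bigl(Y_n^mK_n(x-X_n)-D_{n-1}^m(x)\bigr),$$
where $Y_n^m=\rho(\Theta_n)$ if $n\le m$ or $\xi_n=1$, and $Y_n^m=\operatorname{sgn}D_{n-1}^m(X_n)$ otherwise.

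Thus $D_m=D_m^m$ is the estimate of [14].

DEFINITION 1. The algorithm is *stable* if
$$\lim_{m\to\infty}\ \sup_{n\ge m}\ \bigl(P_{D_n^m}(e)-P_D(e)\bigr)=0\quad\text{with pr. 1}.$$

DEFINITION 2. The algorithm is *eventually optimal* if, with pr. 1, $\lim_{n\to\infty}P_{D_n^m}(e)=P_D(e)$ for all sufficiently large $m$.

Our arguments never use the treatment of ties, so every statement remains true when $A$ and $B$ are interchanged.

By (S1) we may fix $\beta$ with $(1-\alpha)/2<\beta<(\alpha-Nt)/2$. Then $0<\beta<1/2$. Put
$$\varepsilon_n=n^{-\beta},\qquad b_n=h_n+\varepsilon_n .$$
Since $\alpha+2\beta>1$, we have $\sum a_n\varepsilon_n^2<\infty$. Under (C1), $\sigma\le t$ and $\alpha+t+\sigma\le1$, so that $\sigma<\beta$. Under (C3), $\alpha+2t\le1$, so that $t<\beta$. Hence
$$(2.3)\qquad \sum a_nh_n^2<\infty\Rightarrow\sum a_nh_nb_n<\infty,\qquad \text{(C1)}\Rightarrow b_n=o(p_n),\qquad \text{(C3)}\Rightarrow\varepsilon_n=o(h_n).$$

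Put $\pi_{i,n}=\prod_{j=i+1}^n(1-a_j)$ and $w_{n,i}=a_i\pi_{i,n}$. For $0\le k<n$,
$$(2.4)\qquad D_n^m(x)=\pi_{k,n}D_k^m(x)+\sum_{i=k+1}^nw_{n,i}Y_i^mK_i(x-X_i).$$

LEMMA 2.1. (i) $\sum_{i\le j}w_{n,i}=\pi_{j,n}\le j/n$, *and* $w_{n,i}\le a_n$.

(ii) *For $y_j\ge0$ and $0\le m<n$,*
$$\sum_{i=m+1}^nw_{n,i}\sum_{j=i}^na_jy_j\le\sum_{j=m+1}^nw_{n,j}y_j ,$$
*with equality if $m=0$.*

(iii) *If $y_n>0$ is nonincreasing and regularly varying with index greater than $-1$, then $\sum_{i=m+1}^nw_{n,i}y_i\le C(1-\pi_{m,n})y_n$, with $C$ independent of $m$ and $n$.*

PROOF. We have $w_{n,i}=\pi_{i,n}-\pi_{i-1,n}$, $\pi_{0,n}=0$ and $a_j\ge1/j$. This gives the first part of (i), and then $w_{n,i}\le ia_i/n\le a_n$. The left side in (ii) equals $\sum_{j=m+1}^na_jy_j(\pi_{j,n}-\pi_{m,n})$.

In (iii), the weighted mean of $y_i$ over $m<i\le n$ is at most that over $1\le i\le n$. By (i) and summation by parts, the latter is at most $n^{-1}\sum_{i\le n}y_i$. This is $O(y_n)$ by Karamata's theorem [2]. ∎

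Part (iii) applies to $h_n$ and to $p_n+\varepsilon_n$. For a Borel set $E$, let $\chi_E$ equal $1$ on $E$ and $-1$ elsewhere, and put
$$\Psi_i(x,E)=p_i(K_i*D)(x)+(1-p_i)\bigl(K_i*(f\chi_E)\bigr)(x).$$
The next lemma replaces the dependent labels of (2.2) by independent ones.

LEMMA 2.2. *For each $n$, let $\mathcal E_n$ be a non-random family of sequences $(E_k,\dots,E_{n-1})$, $1\le k<n$, of Borel sets. Suppose that its size is bounded by a polynomial in $n$. With pr. 1 the following hold for all large $n$ and all $\|x\|\le n$.*

(i) $|D_n(x)-E[D_n(x)]|\le\varepsilon_n$.

(ii) *Whenever $(E_k,\dots,E_{n-1})\in\mathcal E_n$, $m\le k$, and $D_i^m>0$ on $E_i$ for $k\le i<n$,*
$$(2.5)\qquad D_n^m(x)\ge\pi_{k,n}D_k^m(x)+\sum_{i=k+1}^nw_{n,i}\Psi_i(x,E_{i-1})-\varepsilon_n .$$

PROOF. The variables $Z_i=\xi_i\rho(\Theta_i)+(1-\xi_i)\chi_{E_{i-1}}(X_i)$ are independent, and $E[Z_iK_i(x-X_i)]=\Psi_i(x,E_{i-1})$. Under the hypothesis of (ii), $Y_i^m\ge Z_i$ for $k<i\le n$. By (2.4) it suffices to bound the deviation of $\sum_{i>k} w_{n,i}Z_iK_i(x-X_i)$ from its mean.

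By Lemma 2.1 (i), each term and the sum of the variances are $O(a_nh_n^{-N})$. By Bernstein's inequality, the deviation exceeds $\varepsilon_n/2$ with probability at most $2\exp(-c\varepsilon_n^2h_n^N/a_n)$. For large $n$ this is at most $\exp(-n^{c'})$ with $c'>0$, because $\alpha-Nt-2\beta>0$.

Apply this to all members of $\mathcal E_n$ and to an $n^{-3}$-net of $\{\|x\|\le n\}$ with $O(n^{4N})$ points, and use the Borel–Cantelli lemma. The deviation has Lipschitz constant $O(h_n^{-N-1})=O(n^2)$ in $x$, so the bound $\varepsilon_n$ holds between the points of the net. Part (i) is the same with $k=0$ and $Z_i=\rho(\Theta_i)$. ∎

By Lemma 2.1 (i), $E[D_m]=\sum_i w_{m,i}K_i*D$ converges uniformly to $D$. Hence $D_m\to D$ uniformly on bounded sets with pr. 1.

Write $u=(u_1,u')$ and $\bar K(s)=\int K(s,u')du'$, with $\bar K=K$ if $N=1$. The function
$$G(s)=\int K(u)\operatorname{sgn}(s+u_1)\,du=2\int_0^s\bar K(y)\,dy$$
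is odd and nondecreasing. It has a Lipschitz constant $C_0\ge4$, and $G(s)\ge c_0\min(s,1)$ for $s\ge0$ with some $c_0>0$. Let $\mathbb B(z,r)$ be the closed ball of centre $z$ and radius $r$.

LEMMA 2.3. *For all $x,z\in R^N$, $r>0$ and $i\geq1$,*
$$\bigl(K_i*(f\chi_{\mathbb B(z,r)})\bigr)(x)\ge f(x)\Bigl[G\Bigl(\frac{r-\|x-z\|}{h_i}\Bigr)-\frac{C_0h_i}{r}\Bigr]-Lh_i .$$

PROOF. Since $f$ is Lipschitz, it is enough to show that $(K_i*\chi_{\mathbb B(z,r)})(x)$ is at least the bracket. If $h_i>r/2$, the bracket is below $-1$. If $h_i\le r/2$ and $\|x-z\|\le r/2$, the convolution equals $1$. Otherwise put $\nu=(x-z)/\|x-z\|$. For $\|u\|\le1$,
$$\|x+h_iu-z\|\le\|x-z\|+h_i\,u\cdot\nu+h_i^2/r .$$
So the convolution is at least $G\bigl((r-\|x-z\|)/h_i-h_i/r\bigr)$. ∎

## § 3. Convergence with a frequent teacher.

In case (C1), a correctly classified ball survives, and the teacher can carry it a distance of order $a_nh_np_n$ at the $n$-th step.

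THEOREM 3.1. *Let (C1) hold.*

(i) *The algorithm is stable.*

(ii) *Let $U$ be a component of $\{D\ne0\}$. With pr. 1, for all large $m$, the following holds: on each compact subset of $U$, $D\cdot D_n^m>0$ for all large $n$.*

(iii) *If $\{D\ne0\}$ has finitely many components, the algorithm is eventually optimal.*

PROOF. Let $\Gamma$ be a polygonal path, possibly a single point, such that $D\ge d>0$ within distance $2r$ of $\Gamma$. Put $\theta=d/(2MC_0)$. Take $z_m,z_{m+1},\ldots\in\Gamma$ with $\|z_j-z_{j-1}\|\le\theta a_jh_jp_j$, and let $E_j=\mathbb B(z_j,r)$.

For $x\in E_n$ and $m<i\le n$ we have
$$r-\|x-z_{i-1}\|\ge-\theta h_i\sum_{j=i}^na_jp_j,\qquad (K_i*D)(x)\ge d-2Mh_i/r .$$
The second inequality follows by considering $h_i\le r$ and $h_i>r$ separately. Lemma 2.3 gives
$$\Psi_i(x,E_{i-1})\ge dp_i-\frac d2\sum_{j=i}^na_jp_j-C_1h_i ,$$
where $C_1=L+(C_0+2)M/r$. By Lemma 2.1 (ii),
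$$(3.1)\qquad\sum_{i=m+1}^nw_{n,i}\Psi_i(x,E_{i-1})\ge\sum_{i=m+1}^nw_{n,i}\Bigl(\frac d2p_i-C_1h_i\Bigr).$$
By (2.3) there is $i_0$ such that $dp_i/2-C_1h_i\ge2\varepsilon_i$ for $i>i_0$.

First let $\Gamma=\{z\}$. With pr. 1, for all large $m\geq i_0$, we have $D_m\ge2\varepsilon_m$ on $\mathbb B(z,r)$. Induction on $n$, using (2.5) and (3.1), gives
$$(3.2)\qquad D_n^m\ge\varepsilon_n>0\quad\text{on }\mathbb B(z,r)\quad\text{for all }n\ge m .$$
Every compact subset of $\{D\ne0\}$ is covered by finitely many balls of this kind, for $A$ or for $B$. Since $D$ is integrable, (i) follows from (2.1).

For (ii), suppose $D>0$ on $U$. Fix one such ball $\mathbb B(z,r_0)$ in $U$ with rational centre. Let $\Gamma\subset U$ be a path from $z$ to $z'$ with rational vertices, and let $r\le r_0$ be rational and so small that the above requirement holds. For $l\ge m$, put $z_j=z$ for $j\le l$. For $j>l$, let $z_j$ advance along $\Gamma$ by the arc length $\theta a_jh_jp_j$ until it reaches $z'$, where it stays. It does reach $z'$, since $\sum a_jh_jp_j=\infty$.

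As $m$ and $l$ vary, these balls form at most $n^2$ sequences up to time $n$. So Lemma 2.2 holds for them, simultaneously for the countably many pairs $(\Gamma,r)$.

Fix any $m$ for which (3.2) holds with $r=r_0$, and put $m'=\max(m,i_0)$. Then $D_j^m>0$ on $E_j$ for $m\le j\le l$, whatever $l$ is. For $n>m'$ and $x\in E_n$, (3.1) and Lemma 2.1 (i) show that the right side of (2.5), with $k=m$, is at least
$$\varepsilon_n-(\sup|D_m|+C_1+2)\,m'/n .$$
This does not depend on $l$, and it is positive for large $n$. Choosing $l$ large, we obtain by induction that $D_n^m>0$ on $E_n$ for all $n>l$. So $D_n^m>0$ on $\mathbb B(z',r)$ for all large $n$.

The interiors of the balls $\mathbb B(z',r)$ cover $U$, which proves (ii). Part (iii) follows from (ii) and (2.1). ∎

## § 4. Rates of retention and Permanent errors.

For $m\le n\le\infty$ put
$$\delta_{m,n}=b_m\log\frac1{b_m}+\Bigl(\sum_{j=m+1}^na_jh_jb_j\Bigr)^{1/2}.$$
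The next lemma holds in all three cases. It bounds the erosion of a ball, even when the teacher is slightly against the decision made there.

LEMMA 4.1. *There is $\eta\in(0,1)$, depending only on $K$, $L$ and the sequences, with the following property. Let $0\le\kappa\le\eta$. For each $m$ let a non-random family of balls $\mathbb B(z,r)$, $r\le1$, be given, polynomially many in $m$ and all in a fixed bounded set. Suppose that*
$$f\ge Lr\ \text{ on }\mathbb B(z,r),\qquad D\ge-\kappa f\ \text{ on }\mathbb B(z,2r).$$
*Then with pr. 1, for all large $m$, all balls of the $m$-th family and all $n\ge m$, the conditions*
$$(4.1)\qquad D_m\ge4b_m\ \text{ on }\mathbb B(z,r),\qquad\delta_{m,n}+\kappa\sum_{j=m+1}^na_jh_jp_j\le\eta r$$
*imply $D_n^m>0$ on $\mathbb B(z,r/2)$.*

PROOF. Put
$$v_j=1-\pi_{m,j},\qquad v=\frac{b_m}{M+4},\qquad a_j'=\frac{a_j}{\max(v_j,v)},\qquad y_j=\frac{b_j}r+\kappa p_j .$$
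The numbers $\tilde w_i=w_{n,i}/v_n$, $m<i\le n$, sum to $1$. By Lemma 2.1 (iii) and $\kappa\le1\le1/r$, there are constants $C_2,C_3$, independent of $m,n,r,\kappa$, such that
$$(4.2)\qquad\sum_i\tilde w_ih_i\le C_2h_n,\qquad\sum_i\tilde w_i\Bigl((2C_0+1)\frac{h_i}r+2\kappa p_i\Bigr)+\frac{2\varepsilon_n}{Lr}\le C_3y_n .$$
Put $\Lambda=4C_3/((1-p_1)c_0)$ and $C_4=8C_2\Lambda$. Choose $\eta<1$ with $2\Lambda\eta\le1$ and $8C_4\eta\le1$. Define
$$r_n=r-C_4\sum_{j=m+1}^na_j'h_jy_j,\qquad E_n=\mathbb B(z,r_n).$$

We first show that $r_n\geq r/2$. Since $a_j=a_jv_{j-1}+(v_j-v_{j-1})$,
$$a_j'\le a_j+\frac{v_j-v_{j-1}}{\max(v_j,v)} .$$
The sum of the last fractions is at most $\int_0^1ds/\max(s,v)=1+\log(1/v)$, which is at most $2\log(1/b_m)$ for large $m$. Hence (4.1) gives, for large $m$,
$$\sum_{j=m+1}^na_j'h_jy_j\le\frac{2\delta_{m,n}^2}r+2\delta_{m,n}+\kappa\sum_{j=m+1}^na_jh_jp_j\le4\eta r .$$
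So $r_n\ge r/2$. Also $b_m\le\eta r$, whence $h_m\le r$ and $\Lambda y_n\le1$.

We now show by induction that $D_n^m>0$ on $E_n$ as long as (4.1) holds. Let $n>m$ and $x\in E_n$. If $v_n\le v$, then (2.5) and $|\Psi_i|\le M$ give
$$D_n^m(x)\ge4b_m-v(4b_m+M)-\varepsilon_n>0 .$$

Suppose $v_n>v$. Then $a_j'\ge\tilde w_j$ for $m<j\le n$, and therefore
$$s_i:=r_{i-1}-\|x-z\|\ge C_4h_ny_n\sum_{j=i}^n\tilde w_j .$$
The indices with $\sum_{j\ge i}\tilde w_j\ge1/2$ have $\tilde w$-weight at least $1/2$. Those with $h_i>4C_2h_n$ have weight at most $1/4$. So $s_i/h_i\ge\Lambda y_n$ on a set of weight at least $1/4$, and
$$(4.3)\qquad(1-p_1)\sum_i\tilde w_iG(s_i/h_i)\ge C_3y_n .$$
Moreover $(K_i*D)(x)\ge-\kappa(f(x)+Lh_i)\ge-2\kappa f(x)$. Lemma 2.3 and $f(x)\ge Lr$ yield
$$\Psi_i(x,E_{i-1})\ge f(x)\Bigl[(1-p_1)G(s_i/h_i)-(2C_0+1)\frac{h_i}r-2\kappa p_i\Bigr].$$
By (4.2) and (4.3), $\sum_i\tilde w_i\Psi_i(x,E_{i-1})\ge2\varepsilon_n$. Since also $D_m(x)\ge2\varepsilon_n$, (2.5) gives $D_n^m(x)\ge\varepsilon_n>0$. ∎

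THEOREM 4.1. (i) *For each compact $S\subset\{D\ne0\}$ there is $\eta_S>0$ such that, with pr. 1, for all large $m$, $D\cdot D_n^m>0$ on $S$ whenever $n\ge m$ and $\delta_{m,n}\le\eta_S$.*

(ii) *If $\sum a_nh_n^2<\infty$, the algorithm is stable.*

(iii) *If $D$ is Lipschitz and $f$ has bounded support, there is a constant $C$ such that, with pr. 1, for all large $m$,*
$$P_{D_n^m}(e)-P_D(e)\le C\,\delta_{m,n}\qquad\text{for all }n\ge m .$$

PROOF. Cover $S$ by finitely many balls $\mathbb B(z,r/2)$ with $r\le1$ and $|D|\ge Lr$ on $\mathbb B(z,2r)$. Lemma 4.1 with $\kappa=0$, together with $D_m\to D$, gives (i). Under the hypothesis of (ii), $\delta_{m,\infty}\to0$ by (2.3), so (ii) follows from (i) and (2.1).

For (iii), let $L\ge M$ be a Lipschitz constant of both $f$ and $D$. Apply Lemma 4.1 with $\kappa=0$ to the balls with $z\in m^{-1}\mathbb Z^N$, $D(z)>0$ and $r=D(z)/(3L)$. We have $D\ge Lr$ on $\mathbb B(z,2r)$. By Lemmas 2.1 (iii) and 2.2 (i), $D_m\ge D-C'b_m$ there for large $m$, with a constant $C'$.

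Suppose $D(x)\ge C''\delta_{m,n}$, and let $z$ be a lattice point nearest to $x$. For large $m$ we have $\|x-z\|\le b_m\le\delta_{m,n}$, so $r\ge(C''-L)\delta_{m,n}/(3L)$. If $C''$ is large enough, (4.1) holds and $x\in\mathbb B(z,r/2)$. Hence $D_n^m(x)>0$.

By symmetry, wrong decisions occur only where $|D|<C''\delta_{m,n}$. Integration over the support of $f$ gives (iii). ∎

Lemma 4.1 preserves wrong decisions as well as right ones.

THEOREM 4.2. *Let (C2) hold and $N\ge2$. There is a problem satisfying Assumption 1, with $\{D>0\}$ and $\{D<0\}$ both connected, such that with pr. 1, for all large $m$,*
$$\inf_{n\ge m}P_{D_n^m}(e)>P_D(e).$$

PROOF. Let $f$ be a Lipschitz density which is positive exactly on the open unit ball, and let $\eta$ be as in Lemma 4.1. By (C2) and (2.3),
$$R_m=\eta^{-1}\Bigl(\delta_{m,\infty}+\sum_{j>m}a_jh_jp_j\Bigr)\to0 .$$
Take $m_0$ with $b_{m_0}\le1/e$, so that $R_m\geq h_m$ for $m\geq m_0$. For $y\ge0$ put
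$$\zeta(y)=\inf_{m\ge m_0}\bigl(h_m^2+(y-2R_m)^+\bigr),\qquad\omega(y)=\sup_{m\ge m_0}\sqrt{b_m}\,\min(1,y/h_m^2).$$
Both functions are continuous and nondecreasing, and they vanish only at $0$. Put $\zeta(y)=y$ for $y<0$, so that $\zeta$ is 1-Lipschitz on the line. With $x=(x_1,x')$ and $\psi(x)=\zeta(x_1)-\|x'\|$, define
$$D=\eta f\psi\ \text{ where }\psi\ge0,\qquad D=-\eta f\,\omega(-\psi)\ \text{ where }\psi<0 .$$
Then $D$ is continuous and $|D|\le\eta f$. So $q_Af(\cdot|A)=(f+D)/2$ and $q_Bf(\cdot|B)=(f-D)/2$ define a problem.

The set $\{D>0\}$ is a connected cusp around the $x_1$-axis, with its tip at $0$. The set $\{D<0\}$ is connected too, since each of its points can be joined to the half ball $x_1<0$ by decreasing $x_1$.

Let $m$ be large and $\|x\|\le R_m$. Since $D^+(y)\le M(h_m^2+\|y-x\|)$, Lemma 2.1 (iii) gives
$$\sum_iw_{m,i}(K_i*D^+)(x)\le Ch_m .$$
Choose $\varrho\in(0,1)$ so that $K$ is bounded away from zero on $\mathbb B(0,\varrho)$. By the same lemma, the indices with $h_i\le C'h_m$ have weight at least $1/2$ for a suitable $C'$. Hence $\sum_iw_{m,i}K_i\ge ch_m^{-N}$ on $\mathbb B(0,\varrho h_m)$, with $c>0$.

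On a fixed fraction of $\mathbb B(x,\varrho h_m)$ we have $|y_2|\ge\varrho h_m/2$. There $\psi(y)\le h_m^2-\varrho h_m/2\le-h_m^2$, and so $D(y)\le-\eta f(y)\sqrt{b_m}$. Consequently
$$E[D_m(x)]\le Ch_m-c'\sqrt{b_m}$$
with $c'>0$. By Lemma 2.2 (i), $D_m\le-4b_m$ on $\mathbb B(0,R_m)$ for all large $m$, with pr. 1.

Apply Lemma 4.1 to these balls, with $\kappa=\eta$ and the categories interchanged. It gives $D_n^m<0$ on $\mathbb B(0,R_m/2)$ for all $n\ge m$. This ball contains a part of the cusp of positive measure, and (2.1) finishes the proof. ∎

## § 5. Loss of the optimal rule.

In this section we assume (C3) and the following.

ASSUMPTION 2. $f(\cdot|A)$ and $f(\cdot|B)$ are positive and infinitely differentiable.

Put
$$\mu=\frac12\int|u_1|K(u)\,du,\qquad\gamma=\frac{\mu}{2\bar K(0)},\qquad\lambda=\lim_{n\to\infty}\frac{p_n}{\mu h_n},\qquad\tau_n=\gamma\sum_{i=1}^na_ih_i^2 .$$
Then $\tau_n\to\infty$ and $\tau_n-\tau_{n-1}\to0$. Since $K$ is radial, polar coordinates give
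$$(5.1)\qquad\int K(0,u')u_j^2\,du'=\mu,\qquad\int K(0,u')u_ju_l\,du'=0\qquad(j,l\ge2,\ j\ne l).$$

Let $\phi$ be smooth on $R^N\times[0,T]$, with spatial gradient $\nabla\phi\ne0$ where $\phi=0$. Suppose that the sets $E(s)=\{\phi(\cdot,s)\ge0\}$ are uniformly bounded. Their outer normal, mean curvature and normal velocity are
$$\nu=-\nabla\phi/\|\nabla\phi\|,\qquad H=\operatorname{div}\nu,\qquad V=\partial_s\phi/\|\nabla\phi\| .$$
We call $E(\cdot)$ a *barrier* if, wherever $\phi=0$,
$$(5.2)\qquad V<F:=-H-2\,\partial_\nu\log f+\lambda D/f .$$

LEMMA 5.1. *Let $E(\cdot)$ be a barrier and $0<s_0<T$. With pr. 1, the following holds for all large $k$ and all $m\le k$. If $D_n^m>0$ on $E(\tau_n-\tau_k)$ whenever $0\le\tau_n-\tau_k\le s_0$, then the same is true whenever $0\le\tau_n-\tau_k\le T$.*

PROOF. We begin with two facts about the weights. Put $S_i=\sum_{j=i}^na_j$. Lemma 2.1 gives $\sum_i w_{n,i}=\sum_i w_{n,i}S_i=1$, and (S1) gives $S_i\ge ia_i\log(n/i)\geq \log(n/i)$. For fixed $R$,
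$$(5.3)\qquad h_i/h_n\to1\quad\text{uniformly on }\{i:S_i\le R\}\quad(n\to\infty).$$
Indeed, $n/i\le e^R$ on this set, which suffices if $t=0$. If $t>0$, then $\alpha\le1-2t<1$, so $ia_i\to\infty$ and $n/i\to1$.

Since $t<1/2$, Potter's bound [2] gives $h_i/h_n\le C(n/i)^{1/2}\le Ce^{S_i/2}$. Also $\pi_{i,n}\le e^{1-S_i}$, so the indices with $S_i>R$ have total weight at most $e^{1-R}$. Summing over unit intervals of values of $S_i$, we get
$$(5.4)\qquad\lim_{R\to\infty}\ \sup_n\sum_{i:S_i>R}w_{n,i}(1+S_i)\,h_i/h_n=0 .$$

Now put $s_i=\tau_i-\tau_k$ for $i\geq k$, and $\Psi_i=\Psi_i(x,E(s_{i-1}))$. We claim that for some $c>0$ and all large $k$,
$$(5.5)\qquad\sum_{i=k+1}^nw_{n,i}\Psi_i\ge ch_n\qquad\text{whenever }s_0<s_n\le T\text{ and }x\in E(s_n).$$

First we bound every term roughly. We have $s_n-s_{i-1}=\gamma\sum_{j=i}^na_jh_j^2\le\gamma h_i^2S_i$. Hence, for $\|u\|\le1$,
$$\phi(x+h_iu,s_{i-1})\ge\phi(x,s_n)+h_i\,u\cdot\nabla\phi(x,s_n)-Ch_i^2(1+S_i).$$
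On the compact set $\{\phi\ge0\}$ we have $\max(\phi,\|\nabla\phi\|)\ge c_1>0$. If $\|\nabla\phi(x,s_n)\|\ge c_1$, then $(K_i*\chi_{E(s_{i-1})})(x)\ge G(-Ch_i(1+S_i)/c_1)$. If $\phi(x,s_n)\ge c_1$, this convolution equals $1$ unless $h_i(1+S_i)$ exceeds a fixed positive constant. As $f$ is Lipschitz and $p_i=O(h_i)$, in both cases
$$(5.6)\qquad\Psi_i\ge-C'h_i(1+S_i).$$

By compactness, it suffices for (5.5) to show that $h_n^{-1}\sum_{i>k} w_{n,i}\Psi_i$ has a positive lower limit along each sequence of admissible $(k,n,x)$ with $k\to\infty$ and $(x,s_n)\to(x_*,s_*)$. Fix $R$. Since $S_k\ge s_0/(\gamma h_k^2)\to\infty$, the indices with $S_i\le R$ eventually exceed $k$. All error terms below are uniform over these indices.

If $\phi(x_*,s_*)>0$, then $\Psi_i\to f(x_*)>0$, and the assertion follows from (5.4) and (5.6).

Let $\phi(x_*,s_*)=0$. Choose orthonormal coordinates with the first axis along $\nabla\phi(x,s_n)$, and put $Q(u)=u^{\mathsf T}\nabla^2\phi\,u/(2\|\nabla\phi\|)$ at $(x,s_n)$. Taylor's formula, (5.3) and $\phi(x,s_n)\ge0$ give
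$$\frac{\phi(x+h_iu,s_{i-1})}{h_i\|\nabla\phi(x,s_n)\|}\ge u_1+h_i\bigl(Q(u)-\gamma S_iV+o(1)\bigr).$$
The right side has the sign of $u_1$ unless $u_1=O(h_i)$, and in that case $Q(u)=Q(0,u')+O(h_i)$. So
$$\chi_{E(s_{i-1})}(x+h_iu)\ge\operatorname{sgn}\bigl(u_1+h_iq(u')\bigr),\qquad q(u')=Q(0,u')-\gamma S_iV-o(1),$$
where the $o(1)$ may be taken independent of $u$. Separating off $\operatorname{sgn}u_1$, we find
$$\int K(u)f(x+h_iu)\operatorname{sgn}(u_1+h_iq(u'))\,du=2\mu h_i\,\partial_1f(x)+2h_if(x)\int K(0,u')q(u')\,du'+O(h_i^2).$$
Here $\partial_1=-\partial_\nu$ and $H=-\sum_{j\ge2}\partial_j^2\phi/\|\nabla\phi\|$. By (5.1), twice the last integral equals $-\mu(H+S_iV)+o(1)$. The teacher contributes $p_i(K_i*D)(x)=h_i(\lambda\mu D(x)+o(1))$. Altogether,
$$\Psi_i\ge\mu f(x_*)\,h_n\bigl(F-S_iV+o(1)\bigr),$$
with $F$ and $V$ taken at $(x_*,s_*)$. Sum this over $S_i\le R$, use (5.6) for the other indices, and let $R\to\infty$ by means of (5.4). The lower limit is at least $\mu f(x_*)(F-V)>0$. This proves (5.5).

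Finally, $|D_k^m|\le h_k^{-N}\sup K$. Since $S_k\ge s_0/(\gamma h_k^2)$,
$$\pi_{k,n}|D_k^m(x)|/h_n\le Ch_k^{-N-1}e^{-S_k/2}\to0$$
as $k\to\infty$, uniformly in the admissible $n$, $m$ and $x$. Also $\varepsilon_n=o(h_n)$ by (2.3). So the right side of (2.5), with $E_i=E(s_i)$, is positive on $E(s_n)$. The lemma follows by induction on $n$. ∎

Since $b_n\sim h_n$, Theorem 4.1 (i) supplies the hypothesis of Lemma 5.1 at $k=m$ in the following form.

(5.7) For each compact $S\subset\{D\ne0\}$ and each sufficiently small $s_0>0$, with pr. 1, for all large $m$, $D\cdot D_n^m>0$ on $S$ whenever $0\le\tau_n-\tau_m\le s_0$.

THEOREM 5.1. *Let (C3) and Assumption 2 hold. Suppose that at some point $x_0$ we have $D=0$, $\nabla D\ne0$ and $H+2\partial_\nu\log f\ne0$, where $\nu$ and $H$ refer to the set $\{D\ge0\}$. Then there is $c>0$ such that, with pr. 1, for all large $m$,*
$$\sup_{n\ge m}P_{D_n^m}(e)\ge P_D(e)+c .$$

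PROOF. Interchanging the categories changes the sign of $F$, so we may suppose $F(x_0)>0$. Choose a compact set $E_0$ with smooth boundary, which coincides with $\{D\ge0\}$ near $x_0$ and whose interior lies in $\{D>0\}$. In local coordinates having $D$ as the first coordinate, a small smooth convex body with a flat face will do.

Write $E_0=\{\phi_0\ge0\}$, where $\phi_0$ is smooth, has nonzero gradient on its zero set, and equals $-1$ far away. Choose a smooth $\psi$ of compact support with $\psi(x_0)>0$ and $\psi<F\|\nabla\phi_0\|$ on $\partial E_0$. By continuity, for small $T$ the function
$$\phi(x,s)=\phi_0(x)+s\psi(x)-T\psi(x_0)/2$$
defines a barrier on $[0,T]$.

For small $s$ the sets $E(s)$ lie in a fixed compact subset of $\{D>0\}$, so (5.7) and Lemma 5.1 apply. For $3T/4\le s\le T$ they contain a fixed neighbourhood $W$ of $x_0$. For every large $m$, some $\tau_n-\tau_m$ lies in this interval. The assertion follows from (2.1) with $c=\int_WD^-\,dx>0$. ∎

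For normal populations we can follow the loss as $n\to\infty$. Let $q_A=q_B=1/2$, and let the two populations have mean $0$ and covariance matrices $I$ and $2I$ respectively. Put
$$r_0^2=2N\log2,\qquad Z(r)=\tanh\frac{r^2-r_0^2}8,\qquad F_0(r)=\frac r2\bigl(3-Z(r)\bigr)-\frac{N-1}r .$$
At $\|x\|=r$ we have $D/f=-Z(r)$ and $-\partial_r\log f=r(3-Z(r))/4$. Hence $F=F_0-\lambda Z$ for the ball $\mathbb B(0,r)$.

For $r\ge r_0$ we have $F_0(r)\ge r-(N-1)/r>0$, and $F_0/Z$ tends to infinity at both ends of $(r_0,\infty)$. So
$$\lambda_c=\min_{r>r_0}F_0(r)/Z(r)$$
is positive, and it is attained at some $r_c$. Let $r_\lambda$ be the first zero of $F$ in $(r_0,\infty)$, or $\infty$ if there is none. Let $J(r)$ be the error probability of deciding $A$ exactly on $\mathbb B(0,r)$. It increases strictly from $J(r_0)=P_D(e)$ to $J(\infty)=1/2$.

THEOREM 5.2. *Let (C3) hold. For these populations, with pr. 1, for all large $m$:*

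(i) $\liminf_{n\to\infty}P_{D_n^m}(e)\ge J(r_\lambda)>P_D(e)$;

(ii) *if $\lambda<\lambda_c$, then* $\lim_{n\to\infty}P_{D_n^m}(e)=1/2$;

(iii) *if $\lambda>\lambda_c$, then* $\limsup_{n\to\infty}P_{D_n^m}(e)\le J(r_c)<1/2$.

PROOF. Choose $0<r_1<r_0$ with $F>0$ on $[r_1,r_\lambda)$. The constant family $\mathbb B(0,r_1)$ is a barrier. Take $s_0$ from (5.7), and let $T=2s_0$. For large $k$, the conclusion of Lemma 5.1 at $k$ implies its hypothesis at $k+1$. So with pr. 1, for all large $m$,
$$(5.8)\qquad D_n^m>0\quad\text{on }\mathbb B(0,r_1)\quad\text{for all }n\ge m .$$

Let $R\in(r_1,r_\lambda)$ be rational. Take a smooth radius $r(s)$ which equals $r_1$ on $[0,1]$, then increases to $R$ with $r'(s)<F(r(s))$, and equals $R$ on a final interval of length $1$. The balls $\mathbb B(0,r(s))$ form a barrier.

For any $m$ satisfying (5.8), the hypothesis of Lemma 5.1 for this barrier holds at every $k\ge m$, with $s_0=1$. Every large $n$ has $\tau_n-\tau_k$ in the final interval for some large $k$. Hence $D_n^m>0$ on $\mathbb B(0,R)$ for all large $n$. Letting $R\uparrow r_\lambda$ gives (i). It also gives (ii), since $r_\lambda=\infty$ when $\lambda<\lambda_c$.

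For (iii), interchange the categories and consider the annuli $\{r_c\le\|x\|\le R\}$. The right side of (5.2) equals $\lambda Z(r_c)-F_0(r_c)>0$ on the inner sphere, and $F_0(R)+\lambda Z(R)>0$ on the outer sphere. So the same two steps apply: a fixed annulus is retained, and its outer radius can then be increased to any rational $R$.

Thus, with pr. 1, for all large $m$ and every $R$, the decisions are eventually right both on $\{r_c\le\|x\|\le R\}$ and on $\mathbb B(0,r_0)$. Now (2.1) gives (iii). ∎

## § 6. Necessary and sufficient conditions.

THEOREM 6.1. *Let (K), (S1) and (S2) hold.*

(i) *The algorithm is stable for every problem satisfying Assumption 1 if and only if*
$$\sum_{n=1}^\infty a_nh_n^2<\infty\qquad\text{or}\qquad p_n/h_n\to\infty .$$

(ii) *Let $N\ge2$. The algorithm is eventually optimal for every problem satisfying Assumption 1 in which $\{D\ne0\}$ has finitely many components if and only if*
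$$\sum_{n=1}^\infty a_nh_np_n=\infty\qquad\text{and}\qquad p_n/h_n\to\infty .$$
*For $N=1$ this condition is still sufficient.*

PROOF. By (S2), exactly one of (C1), (C2), (C3) holds. The condition in (i) says that (C3) fails. It is sufficient by Theorems 3.1 (i) and 4.1 (ii), and necessary by Theorem 5.2 (i). The condition in (ii) is (C1). It is sufficient by Theorem 3.1 (iii), and necessary by Theorems 4.2 and 5.2 (i). ∎

EXAMPLES. Let $a_n=n^{-\alpha}$ and $h_n=n^{-t}$, with $1/2<\alpha\le1$ and $0<t<(2\alpha-1)/N$. With a permanent teacher, all these choices are asymptotically optimal [14].

If the teacher leaves after the lesson, the line $\alpha+2t=1$ divides this range. When $\alpha+2t>1$, the algorithm is stable. When $\alpha+2t\le1$, its error probability for the normal populations of Section 5 tends to $1/2$ after every sufficiently long lesson.

If $p_n=pn^{-\sigma}$ with $0<p<1$ and $\sigma\ge0$, then (C1) reads
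$$\sigma<t\qquad\text{and}\qquad\alpha+t+\sigma\le1 .$$
Some admissible $(\alpha,t)$ satisfies this if and only if $\sigma<1/(N+4)$. Indeed, the inequalities give $N\sigma<2\alpha-1<1-4\sigma$. Conversely, one may take $\sigma<t<1/(N+4)$ and $\alpha=1-2t$.

The classical gain $\alpha=1$ always falls under (C2) in these examples. For $N\ge2$, Theorem 4.2 then gives a problem with a permanent error, even if the teacher supplies 99 per cent of the labels. On the other hand, this gain retains the lesson well. Take $t=1/(N+2)$, and let both class densities be Lipschitz with bounded support. By Theorem 4.1 (iii), even with no teacher after time $m$,
$$\sup_{n\ge m}\bigl(P_{D_n^m}(e)-P_D(e)\bigr)=O(m^{-c})\quad\text{with pr. 1, for every }c<\frac1{N+2}.$$
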